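# An ADMM-based Interior Point Method without the Outer Loop: Exact Worst-Case Bounds for Every Barrier Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ADMM-based interior point method (ABIP) uses an outer loop to drive a barrier parameter $\mu$ to zero. We ask what happens if $\mu$ is never decreased. On the simplified homogeneous self-dual embedding, the ADMM step then has no fixed point, yet it solves the problem. Firstly, for every sequence of barrier parameters, we determine the exact worst-case sum of squared residuals over all conic programs. Secondly, we derive sharp last-iterate rates for $\mu_k=(k+1)^p$: they are $k^{-(3+p)/4}$ for $-1<p<1$, $\sqrt{\log k}/k$ for $p=1$, and $1/k$ for $p>1$. A constant parameter has iteration complexity $\Theta(\epsilon^{-4/3})$, whereas an increasing one gives $\mathcal O(1/\epsilon)$, without the condition number and logarithm in the known bound for ABIP. Finally, for all standard cones, the normalized iterates converge to a maximally complementary solution, with no feasibility or strict complementarity assumption.

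**Keywords:** Conic optimization; ADMM; Interior point method; Homogeneous self-dual embedding; Iteration complexity

## 1 Introduction

We study the primal–dual pair of conic programs

$$
\text{(P)}\ \ \min\{c^Tx:\ Ax=b,\ x\in\mathcal K\},\qquad 
\text{(D)}\ \ \max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal K^*\},
$$

where $A\in\mathbb R^{m\times n}$ and $\mathcal K$ is a closed convex cone.

Splitting methods suit large instances because one matrix factorization serves all iterations. O'Donoghue et al. (2016) apply ADMM to the homogeneous self-dual (HSD) embedding of Ye et al. (1994), in the simplified form of Xu et al. (1996). The general residual bound $\mathcal O(k^{-1/2})$ for such splittings has a sharp exponent (Davis and Yin, 2016), and averaging does not give an $\mathcal O(1/k)$ KKT residual (Chen et al., 2026). Halpern anchoring does give $\mathcal O(1/k)$ (Lieder, 2021; Kim, 2021). Its limit is the solution nearest to the anchor, which need not be maximally complementary.

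Lin et al. (2021) replace the cone projection by the proximal operator of a logarithmic barrier, obtaining ABIP. Deng et al. (2022) extend ABIP to conic programs and bound the number of ADMM steps by $\mathcal O(\kappa_A^2\|Q\|^2\epsilon^{-1}\log(1/\epsilon))$. Here $\kappa_A$ is the condition number of $AA^T$ and $Q$ is the embedding matrix. More recently, Aslani et al. (2026) use barrier splitting for warm starts, and Pereira and Goulart (2026) relate it to Newton's method. In all these analyses, the iteration at fixed $\mu$ converges to a central path point, so $\mu$ must be reduced to reach a solution.

Two details in Deng et al. (2022) suggest a different picture. Their analysis uses the embedding with an artificial variable $\theta$, but the linear system in their Section 2.3 has no $\theta$. Their Algorithm 2, following Lin et al. (2021), ends each outer iteration by multiplying $\mu$ by $\gamma$ and the iterate by $\sqrt\gamma$. Without $\theta$, the barrier subproblem has no solution, and this outer update is a symmetry of the iteration: it is equivalent to leaving $\mu$ unchanged. We therefore ask:

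*Does ABIP on the simplified embedding work with a constant barrier parameter, how fast is it, and how should the parameter be varied?*

**Contributions.** First, we find the exact worst-case sum of squared residuals for every barrier schedule (Theorem 1). For a given horizon, one explicit linear program (LP) is extremal for all schedules.

Second, we show that the normalized iterates converge to a maximally complementary solution, which is the same for a wide class of schedules (Theorem 2). For general nonexpansive maps without fixed points, convergence in direction was studied by Bauschke et al. (2016) and can fail (Ryu, 2018).

Third, we obtain sharp last-iterate rates for all power schedules with exponent $p>-1$ (Theorem 3), and complexity bounds for the practical stopping test (Theorem 4). A constant parameter gives the rate $k^{-3/4}$. The schedule $\mu_k=(k+1)^2$ gives $1/k$, an order that no schedule can improve.

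Our proofs borrow several ideas. Two-index recursions with binomial weights appear in Crandall and Liggett (1971), Baillon and Bruck (1996), and Cominetti et al. (2014), and shift operators are standard hard instances for averaged iterations. After rescaling, an increasing schedule becomes Halpern's iteration for a map without fixed points, a setting studied by Park and Ryu (2023). The order $1/k$ is therefore familiar; here it is attained by exactly centered interior iterates.

**Organizing the paper.** Section 2 presents the single-loop method, its exact worst case, and its limit. Section 3 compares barrier schedules. Two longer estimates are proved in the appendices.

**Notation and terminology.** Vector norms are Euclidean, matrix norms are spectral, and $\operatorname{prox}_f(z)=\arg\min_u\{f(u)+\frac12\|u-z\|^2\}$. A *schedule* is a sequence $\mu_k>0$, $k\ge0$. We put $\sigma_k=\sqrt{\mu_k}$ and $S_k=\sum_{j=0}^k\mu_j$, with $\sigma_k=0$ for $k<0$. We also write $a_k=\binom{2k}{k}4^{-k}$, and recall that $a_k\ge1/(2\sqrt{k+1})$ and, for $k\geq1$, $a_k\le1/\sqrt{\pi k}$.

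## 2 Single-loop ABIP for conic optimization

**HSD embedding.** Let $\mathcal C=\mathbb R^m\times\mathcal K\times\mathbb R_+$ and

$$
Q=\begin{bmatrix}0&A&-b\\-A^T&0&c\\ b^T&-c^T&0\end{bmatrix},\qquad u=(y,x,\tau),\qquad v=(0,s,\kappa).
$$

The solution cone of the simplified embedding is

$$
\mathcal S=\{(u,v)\in\mathcal C\times\mathcal C^*:\ v=Qu\}.
$$

Since $Q$ is skew-symmetric, $\langle u,v\rangle=0$ on $\mathcal S$. A point with $\tau>0$ gives an optimal triple $(x,y,s)/\tau$, and a point with $\kappa>0$ certifies primal or dual infeasibility. Points in the relative interior of $\mathcal S$ are called *maximally complementary*.

**Barrier functions.** We assume that $\mathcal K=\mathbb R^f\times\mathcal K_0$, where $\mathcal K_0$ is a proper cone and either factor may be absent. Let $F$ be a logarithmically homogeneous self-concordant barrier for $\mathcal K_0$ with parameter $\nu-1$. Regard $F$ as a function of $x$ and put $\Phi(u)=F(x)-\log\tau$.

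Call $(u,v)$ *$\mu$-centered* if $u\in\operatorname{int}\mathcal C$ and $v=-\mu\nabla\Phi(u)$. Such pairs have the following standard properties (Nesterov and Nemirovskii, 1994, Chapter 2).

* **(B1)** We have $v\in\mathcal C^*$, $\langle u,v\rangle=\nu\mu$, and $\tau\kappa=\mu$. For $t>0$, the pair $(tu,tv)$ is $t^2\mu$-centered.
* **(B2)** If $h\in\mathcal C$ and $\langle v,h\rangle\le\mu$, then $u-h\in\mathcal C$. If $g\in\mathcal C^*$ and $\langle u,g\rangle\le\mu$, then $v-g\in\mathcal C^*$.

The first half of (B2) combines the Dikin ellipsoid inclusion with the inequality $\langle\nabla^2\Phi(u)h,h\rangle^{1/2}\le-\langle\nabla\Phi(u),h\rangle$ for $h\in\mathcal C$. The second half is the same statement for the conjugate barrier on the non-free coordinates.

### 2.1 Algorithmic development

Given a schedule, start from $u_0=v_0=\operatorname{prox}_{\mu_0\Phi}(0)$ and repeat the ABIP step

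$$
\begin{aligned}
\tilde u_{k+1}&=(I+Q)^{-1}(u_k+v_k),\\
u_{k+1}&=\operatorname{prox}_{\mu_{k+1}\Phi}(\tilde u_{k+1}-v_k),\\
v_{k+1}&=v_k-\tilde u_{k+1}+u_{k+1}.
\end{aligned}\tag{1}
$$

The ADMM penalty parameter is absorbed into $\mu_k$. For a standard-form LP with $\mu_0=1$, the initial point is the usual one: $y=0$, $x=s=\mathbf 1$, $\tau=\kappa=1$.

By the proximal optimality condition, $(u_k,v_k)$ is $\mu_k$-centered. By (B1), multiplying an iterate by $\sqrt\gamma$ and all later parameters by $\gamma$ only multiplies all later iterates by $\sqrt\gamma$. This is the symmetry mentioned in the introduction.

Put $G=(I+Q)^{-1}$. To any pair $(u,v)$ we associate

$$
z=u-v,\qquad d=G(v-Qu),\qquad z^+=z+d=G(u-Qv).
$$

Along (1), we have $z_0=0$ and $z_{k+1}=z_k^+$. We measure progress by

$$
\rho_k=\|d_k\|=\|\tilde u_{k+1}-u_k\|,\qquad N_k=\|(u_k,v_k)\|.
$$

Since $(I+Q)(I+Q)^T=I+QQ^T$, the residual $\rho_k$ is exactly the distance from $(u_k,v_k)$ to the subspace $\{v=Qu\}$. Moreover,

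$$
\rho_k\le\|Qu_k-v_k\|\le L\rho_k,\qquad L:=\sqrt{1+\|Q\|^2}.\tag{2}
$$

**Proposition 1.** *Any two pairs $(u,v)$ and $(u',v')$ satisfy*

$$
\langle z^+,d'\rangle+\langle z'^+,d\rangle=\langle u,v'\rangle+\langle u',v\rangle.\tag{3}
$$

*If they are $\sigma^2$-centered and $\sigma'^2$-centered, where $\sigma,\sigma'>0$, then*

$$
\langle z^+,d'\rangle+\langle z'^+,d\rangle\ge2\nu\sigma\sigma',\qquad \langle z^+,d\rangle=\nu\sigma^2,\tag{4}
$$

$$
\|z^+-z'^+\|^2\le\|z-z'\|^2+2\nu(\sigma-\sigma')^2.\tag{5}
$$

*Proof.* Let $w=G(u+v)$ and $w'=G(u'+v')$, so that $z^+=w-v$ and $d=w-u$. The left side of (3) minus its right side equals

$$
2\langle w,w'\rangle-\langle w,(I+Q)w'\rangle-\langle w',(I+Q)w\rangle=0.
$$

For centered pairs, $(u,v)/\sigma$ and $(u',v')/\sigma'$ are $1$-centered. Monotonicity of $\nabla\Phi$ gives $\langle u/\sigma-u'/\sigma',\,v/\sigma-v'/\sigma'\rangle\le0$. Expanding this and using (B1) and (3) proves (4).

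By (4), $\langle z^+-z'^+,d-d'\rangle\le\nu(\sigma-\sigma')^2$. Squaring the identity $z-z'=(z^+-z'^+)-(d-d')$ now gives (5). $\square$

Let $T_\mu$ send $z$ to $z^+$, where $(u,v)$ is the unique $\mu$-centered pair with $u-v=z$. By (5), $T_\mu$ is nonexpansive, and by (4) it has no fixed point.

Equation (4) also gives $\|z_{k+1}\|^2+\rho_k^2=\|z_k\|^2+2\nu\mu_k=N_k^2$. Summing, we obtain

$$
\|z_{k+1}\|^2=2\nu S_k-\sum_{l=0}^k\rho_l^2,\qquad N_k^2=2\nu S_k-\sum_{l=0}^{k-1}\rho_l^2.\tag{6}
$$

Finally, (4) at $k=0$ and (5) for consecutive iterates yield

$$
\rho_0^2=\nu\mu_0,\qquad \rho_k^2\le\rho_{k-1}^2+2\nu(\sigma_k-\sigma_{k-1})^2\quad(k\ge1).\tag{7}
$$

### 2.2 Exact worst-case analysis

We first describe the instances used in the lower bounds. A *block* consists of a skew-symmetric matrix $Q_0$ and a unit vector $e$, with cone $\{u:\langle e,u\rangle\ge0\}$ and barrier $-\log\langle e,u\rangle$.

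A direct sum of $\nu$ blocks is, after an orthogonal change of coordinates, the embedding of an LP with barrier parameter $\nu$. Indeed, Householder reduction makes each $Q_0$ tridiagonal in an orthonormal basis starting with $e$. The matrix then couples only odd coordinates with even ones. Assign the even coordinates to $y$, the first coordinate of one block to $\tau$, and all other odd coordinates to $x$.

Iteration (1) acts separately on the blocks. Within a block, write $G=(I+Q_0)^{-1}$, and let $U=2G-I=G(I-Q_0)$, an orthogonal matrix. Then

$$
v_l=\chi_le,\qquad \chi_l=\tfrac12\Big(\sqrt{t_l^2+4\mu_l}-t_l\Big),\qquad t_l=\langle e,z_l\rangle.
$$

With $\chi_{-1}=0$, the iteration reads

$$
z_{l+1}=Gz_l+\chi_lUe,\qquad d_l=\sum_{j=0}^l(\chi_j-\chi_{j-1})G^{l-j}Ue.\tag{8}
$$

The *shift block of horizon $K$* is defined as follows. Take an odd $M\ge K+2$, let $U$ be the cyclic shift of $\mathbb R^M$, and let $e$ be a coordinate vector. Since $-1$ is not an eigenvalue of $U$, the matrix $Q_0=2(I+U)^{-1}-I$ is well defined and skew-symmetric, and $G=(I+U)/2$.

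Next, let $P(i,j)=\binom{i+j}{i}2^{-i-j}$ and define

$$
W_k=2S_k-\sum_{i,j=0}^kP(i,j)\,\sigma_{k-i}\sigma_{k-j}
=\frac12\sum_{i,j=0}^\infty P(i,j)\,(\sigma_{k-i}-\sigma_{k-j})^2.\tag{9}
$$

The two expressions agree because $P$ is symmetric and $\sum_{j\ge0}P(i,j)=2$.

**Theorem 1.** *For every conic program, every schedule, and every $k\ge0$,*

$$
\sum_{l=0}^k\rho_l^2\le\nu W_k.
$$

*For all integers $\nu\ge1$ and $K\ge0$, there is an LP with barrier parameter $\nu$ on which equality holds for all schedules and all $k\le K$.*

*Proof.* Put $\Gamma_{ij}=\langle z_{i+1},z_{j+1}\rangle$, which vanishes if $i=-1$ or $j=-1$. Since $d_i=z_{i+1}-z_i$, applying (4) to iterates $i,j\geq0$ gives

$$
\Gamma_{ij}\ge\tfrac12\Gamma_{i-1,j}+\tfrac12\Gamma_{i,j-1}+\nu\sigma_i\sigma_j.\tag{10}
$$

Unfold this recursion from $(k,k)$. There are $\binom{i+j}{i}$ lattice paths to $(k-i,k-j)$, each of weight $2^{-i-j}$. Therefore

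$$
\|z_{k+1}\|^2\ge\nu\sum_{i,j=0}^kP(i,j)\,\sigma_{k-i}\sigma_{k-j},
$$

and (6) proves the bound.

On the shift block, (8) shows by induction that $z_l\in\operatorname{span}\{Ue,\dots,U^le\}$. Thus, for $l\le K$, we have $t_l=0$, $v_l=\sigma_le$, and $\langle e,u_l\rangle=\sigma_l$. On the direct sum of $\nu$ copies, it follows that $\langle u_i,v_j\rangle=\nu\sigma_i\sigma_j$ for all $i,j\le K$. By (3), every inequality (10) used above is then an equality. $\square$

For a constant schedule $\mu_k=\mu$, equation (8) on the shift block gives $\rho_l^2=\mu\|G^le\|^2=\mu4^{-l}\sum_r\binom lr^2=\mu a_l$. Hence

$$
W_k=\mu\sum_{l=0}^ka_l=2\mu(k+1)a_{k+1}.\tag{11}
$$

### 2.3 Convergence analysis

In this subsection only, we assume that $F$ is definable in an o-minimal expansion of the real field. The real exponential field is o-minimal (Wilkie, 1996), so this covers the usual barriers of the orthant and of the second-order, semidefinite, exponential, and power cones. We use the monotonicity theorem: a definable real function on $(0,1)$ is monotone on some interval $(0,\delta)$ (van den Dries, 1998, Chapter 3).

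The simplified embedding has no strictly feasible point, so we replace the central path by the approximating curve of Browder (1967). For $\lambda\in(0,1)$, let $z(\lambda)$ be the fixed point of the contraction $(1-\lambda)T_{\lambda/\nu}$. Let $(u(\lambda),v(\lambda))$ be the corresponding $(\lambda/\nu)$-centered pair, and put $q(\lambda)=z(\lambda)^+$. Then $d(\lambda)=\lambda q(\lambda)$, and (4) gives $\|q(\lambda)\|=1$.

The next proof adapts the usual arguments for limits of central paths (Luo et al., 2000; Halická et al., 2002).

**Proposition 2.** *The curve $q$ has bounded variation near $0$. As $\lambda\downarrow0$, the pair $(u(\lambda),v(\lambda))$ converges to a unit vector $(\bar u,\bar v)\in\mathcal S$ satisfying*

$$
(\bar u,\bar v)-\tfrac1\nu(u^*,v^*)\in\mathcal S\quad\text{for every unit vector }(u^*,v^*)\in\mathcal S.\tag{12}
$$

*In particular, $(\bar u,\bar v)$ is maximally complementary.*

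*Proof.* The coordinates of $q$ are bounded and definable, hence monotone near $0$. So $q$ has bounded variation there and converges to a unit vector $\bar z$.

The pairs $(u(\lambda),v(\lambda))$ have squared norm $1+\lambda^2$. Any cluster point lies in $\mathcal C\times\mathcal C^*$ and satisfies $\bar u-\bar v=\bar z$ and $\langle\bar u,\bar v\rangle=0$. Moreau's decomposition determines such a pair uniquely, and its norm is $1$. It belongs to $\mathcal S$ because $d(\lambda)\to0$.

A unit vector $(u^*,v^*)\in\mathcal S$ has $d^*=0$ and $\|z^*\|=1$. Hence (3) gives

$$
\langle u^*,v(\lambda)\rangle+\langle u(\lambda),v^*\rangle=\lambda\langle z^*,q(\lambda)\rangle\le\lambda.
$$

Both terms on the left are nonnegative. By (B2), $u(\lambda)-u^*/\nu\in\mathcal C$ and $v(\lambda)-v^*/\nu\in\mathcal C^*$. Letting $\lambda\downarrow0$ proves (12). By (12), the smallest face of $\mathcal S$ containing $(\bar u,\bar v)$ is $\mathcal S$ itself. $\square$

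**Theorem 2.** *Suppose that $S_k\to\infty$ and that $\mu_k/S_k$ is nonincreasing and tends to $0$. Then*

$$
\frac{(u_k,v_k)}{\sqrt{2\nu S_k}}\longrightarrow(\bar u,\bar v).
$$

*If (P) and (D) have optimal solutions with zero gap, then $(x_k,y_k,s_k)/\tau_k$ converges to such a solution. If $\mathcal S$ contains a point with $\kappa>0$, then $(u_k,v_k)/\kappa_k$ converges to an infeasibility certificate.*

*Proof.* Put $r_k=\sqrt{2\nu S_k}$, $\lambda_k=\mu_k/(2S_k)$, and $q_k=q(\lambda_k)$. Then $\nu\mu_k=\lambda_kr_k^2$ and $r_{k-1}/r_k\to1$. Applying (4) to iterate $k$ and the pair at $\lambda_k$ gives

$$
\lambda_k\langle z_{k+1},q_k\rangle+\langle q_k,d_k\rangle\ge2\sqrt{\nu\mu_k\lambda_k}=2\lambda_kr_k.
$$

Since $\|z_{k+1}\|\le r_k$ by (6), it follows that

$$
\langle q_k,d_k\rangle\ge\lambda_kr_k=\frac{r_k^2-r_{k-1}^2}{2r_k}=(1-o(1))(r_k-r_{k-1}).
$$

Summation by parts yields

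$$
\langle q_k,z_{k+1}\rangle\ge\sum_{j=0}^k\langle q_j,d_j\rangle-\sum_{j=1}^k\|q_j-q_{j-1}\|\,r_{j-1}.
$$

As $r_k\uparrow\infty$, the first sum is at least $(1-o(1))r_k$. Proposition 2 and the monotonicity of $\lambda_k$ give $\sum_j\|q_j-q_{j-1}\|<\infty$, so the second sum is $o(r_k)$ by Kronecker's lemma.

Thus $\langle q_k,z_{k+1}/r_k\rangle\to1$, which forces $z_k/r_k\to\bar z$. The pairs $(u_k,v_k)/r_k$ are bounded by (6), and their inner products $\lambda_k$ tend to $0$. Moreau's decomposition again identifies their limit as $(\bar u,\bar v)$. In the two cases of the statement, (12) gives $\bar\tau>0$ and $\bar\kappa>0$, respectively. $\square$

Theorem 2 applies to $\mu_k=(k+1)^p$ for every $p>-1$. Monotonicity of $\mu_k/S_k$ is immediate for $p\le0$. For $p>0$, it follows from $S_k/\mu_k=\sum_{l=0}^k(1-\frac l{k+1})^p$.

## 3 Strategies for the barrier parameter

### 3.1 Last-iterate rates

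For a given schedule, let $E_k$ be the supremum of the relative residual $\rho_k/N_k$ over all dimensions, data, cones, and barriers. We need the following estimate, proved in Appendix A. Implied constants in this subsection depend only on $p$.

**Proposition 3.** *Let $\mu_k=(k+1)^p$. As $k\to\infty$, the quantity $W_k$ is $\Theta(k^{(1+p)/2})$ for $-1<p<1$, $\Theta(k\log k)$ for $p=1$, and $\Theta(k^p)$ for $p>1$.*

**Theorem 3.**

1. *Every schedule satisfies $E_k\ge\frac1{2(k+1)}$.*
2. *A constant schedule satisfies $\frac12(k+1)^{-3/4}\le E_k\le(k+1)^{-3/4}$ for all $k\ge0$.*
3. *For $\mu_k=(k+1)^p$, as $k\to\infty$,*

$$
E_k=\begin{cases}\Theta\big(k^{-(3+p)/4}\big),&-1<p<1,\\ \Theta\big(\sqrt{\log k}/k\big),&p=1,\\ \Theta(1/k),&p>1.\end{cases}
$$

*Proof.* (1) On the shift block of horizon $k$, write $z_k=\sum_{l=1}^k\zeta_lU^le$, and set $\zeta_0=2\sigma_k$ and $\zeta_{k+1}=0$. By (8),

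$$
d_k=\frac12\sum_{l=1}^{k+1}(\zeta_{l-1}-\zeta_l)U^le.
$$

Cauchy–Schwarz gives $\zeta_l^2\le4(k+1)\rho_k^2$ for each $l$. Therefore $N_k^2=\|z_k\|^2+2\mu_k\le\sum_{l=0}^k\zeta_l^2\le4(k+1)^2\rho_k^2$.

(2) By (7), $\rho_k$ is nonincreasing. Theorem 1, (6), and (11) give

$$
\rho_k^2\le2\nu\mu\,a_{k+1},\qquad N_k^2\ge2\nu\mu\,(k+1-ka_k).\tag{13}
$$

Since $ka_k\le\sqrt{k/\pi}\le(k+1)/(2\sqrt\pi)$, we obtain

$$
\frac{\rho_k^2}{N_k^2}\le\frac{(k+1)^{-3/2}}{\sqrt\pi-1/2}\le(k+1)^{-3/2}.
$$

On the shift block, $\rho_k^2=\mu a_k$ and $N_k^2\le2\mu(k+1)$, which proves the lower bound.

(3) By (7), $\rho_k^2\le\rho_l^2+2\nu\sum_{j=l+1}^k(\sigma_j-\sigma_{j-1})^2$ for $l\le k$. Summing over $l$ and using Theorem 1 gives

$$
(k+1)\rho_k^2\le\nu W_k+2\nu\sum_{j=1}^kj(\sigma_j-\sigma_{j-1})^2.
$$

The last sum is $\mathcal O(1+k^p)$, which is $\mathcal O(W_k)$. Also $S_k=\Theta(k^{p+1})$ and $W_k=o(S_k)$, so (6) gives $N_k^2=\Theta(\nu S_k)$ uniformly over instances. Hence $E_k^2=\mathcal O(W_k/(kS_k))$, which is the claimed upper bound.

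For $p>1$, the lower bound is part (1). For $-1<p\le1$, Proposition 3 provides an integer $J\geq2$ with $W_{Jk}\ge2W_k$ for all large $k$. On the shift block of horizon $Jk$, Theorem 1 and (7) give

$$
W_k\le W_{Jk}-W_k=\sum_{l=k+1}^{Jk}\rho_l^2\le Jk\,\rho_k^2+\mathcal O(k^p).
$$

In this range $k^p=o(W_k)$, so $\rho_k^2=\Omega(W_k/k)$. Since $N_k^2\le2S_k$ on this block, the lower bound follows. $\square$

The benefit of increasing $\mu_k$ has a simple interpretation. By (B1), the vectors $\hat z_k=z_k/\sigma_k$ satisfy $\hat z_{k+1}=(\sigma_k/\sigma_{k+1})T_1(\hat z_k)$. For $\mu_k=(k+1)^2$, this is Halpern's iteration with anchor $0$ and the weights of Lieder (2021).

### 3.2 Iteration complexity

Practical stopping tests divide by $\tau_k$ rather than by $N_k$. Define

$$
\mathrm{Err}_k=\frac{\|Qu_k-v_k\|+\kappa_k}{\tau_k}.
$$

This bounds the primal residual, dual residual, and absolute duality gap of $(x_k,y_k,s_k)/\tau_k$. Thus $\mathrm{Err}_k\le\epsilon$ implies the final stopping test in Section 3.3 of Deng et al. (2022).

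**Theorem 4.** *Let $(x^*,y^*,s^*)$ be optimal with zero gap, and put $R=\|(1,x^*,y^*,s^*)\|$.*

1. *If $\mu_k=(k+1)^2$, then for all $k\ge0$,*
$$\mathrm{Err}_k\le\frac{2\nu R(L+R)}{k+1}.$$
2. *If $\mu_k$ is constant, then for all $k\ge1$,*
$$\min_{k\le j<2k}\mathrm{Err}_j\le\frac{3\nu RL}{k^{3/4}}+\frac{4\nu R^2}{k}.$$
3. *For every $K\geq1$, there is an LP with $\nu=2$, $b=0$, $c=0$, $R=1$, and $\|Q\|\le20$ on which every constant schedule gives*
$$\frac{\max\{\|Ax_k\|,\ \|A^Ty_k+s_k\|\}}{\tau_k}\ge\frac14(k+1)^{-3/4}\qquad(0\le k\le K).$$

*If instead $\mathcal S$ contains a point of norm $R$ with $\kappa=1$, then parts (1) and (2) hold with $\tau$ and $\kappa$ exchanged in the definition of $\mathrm{Err}$.*

*Proof.* Take $u^*=(y^*,x^*,1)$ and $v^*=(0,s^*,0)$. Then $d^*=0$ and $\|z^*\|=R$, so (3) gives

$$
\kappa_j\le\langle u^*,v_j\rangle+\langle u_j,v^*\rangle=\langle z^*,d_j\rangle.\tag{14}
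$$

By (2) and $\tau_j\kappa_j=\mu_j$,

$$
\mathrm{Err}_j\le\kappa_j(L\rho_j+\kappa_j)/\mu_j.\tag{15}
$$

For part (1), (14) gives $\kappa_k\le R\rho_k$, and (7) gives $\rho_k^2\le\nu(2k+1)$. Substituting in (15) proves the bound.

For part (2), scale so that $\mu=1$. Summing (14) and using (6) gives $\sum_{j<2k}\kappa_j\le R\|z_{2k}\|\le2R\sqrt{\nu k}$. Hence some $j\in[k,2k)$ has $\kappa_j\le2R\sqrt{\nu/k}$. By (13), $\rho_j\le\sqrt{2\nu}\,(\pi k)^{-1/4}$. Now apply (15) and $2\sqrt2\,\pi^{-1/4}<3$.

In the infeasible case, (14) holds with $\tau_j$ on the left, and the same proofs apply. Part (3) is proved in Appendix B. $\square$

Parts (2) and (3) show that a constant parameter has worst-case complexity $\Theta(\epsilon^{-4/3})$, even with $\nu$, $R$, and $\|Q\|$ bounded by absolute constants. Table 1 compares the bounds. Its first row concerns the embedding with $\theta$ and a different stopping rule.

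| Method | Stopping rule | ADMM iterations |
|---|---|---|
| Double loop (Deng et al., 2022) | $\mu<\epsilon$ | $\mathcal O(\kappa_A^2\Vert Q\Vert^2\epsilon^{-1}\log(1/\epsilon))$ |
| Single loop, constant $\mu_k$ | $\mathrm{Err}\le\epsilon$ | $\mathcal O((\nu RL/\epsilon)^{4/3}+\nu R^2/\epsilon)$ |
| Single loop, $\mu_k=(k+1)^2$ | $\mathrm{Err}\le\epsilon$ | at most $2\nu R(L+R)/\epsilon$ |

*Table 1: Iteration complexity of ABIP. The last two rows need no rank assumption on $A$.*

## 4 Conclusion

On the simplified HSD embedding, ABIP needs no outer loop. The barrier makes the iterates grow, and this growth reduces the normalized complementarity gap. A constant parameter gives the sharp rate $k^{-3/4}$, and a quadratically increasing one gives the best order available to any schedule. Both lead to the same maximally complementary solution.

These are worst-case results for exact linear solves, and we make no claim about running times in practice. The hard instances use free variables, and their dimension grows with the horizon. Whether the exponents improve for a nonnegative orthant of fixed dimension remains open.

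## Appendix A. Proof of Proposition 3

Let $k$ be large and put $h=\lfloor\sqrt k\rfloor$.

*Step 1: upper bounds.* For a real sequence $\xi_0,\dots,\xi_k$, extended by zero to negative indices, let $W(\xi)$ be the last expression in (9) with $\xi$ in place of $\sigma$. Then $W^{1/2}$ is a seminorm, and the row sums of $P$ give

$$
W(\xi)\le4\sum_{j=0}^k\xi_j^2.
$$

If $\xi_0,\dots,\xi_k$ are positive, run the schedule $\xi_j^2$ on the shift block. Theorem 1 and (7) give

$$
W(\xi)\le2(k+1)\sum_{j=0}^k(\xi_j-\xi_{j-1})^2.
$$

Choose $\xi_j=\sigma_h(j+1)/(h+1)$ for $0\le j\le h$, and $\xi_j=\sigma_j$ for $j>h$. Apply the first bound to $\sigma-\xi$ and the second to $\xi$. Since $|\sigma_j-\sigma_{j-1}|=\mathcal O(j^{p/2-1})$, we obtain

$$
W_k=\mathcal O\Big(S_h+h\sigma_h^2+\frac{k\sigma_h^2}{h}+k\sum_{j=h+1}^kj^{p-2}\Big)
=\mathcal O\Big(h^{p+1}+k\sum_{j=h+1}^kj^{p-2}\Big).
$$

This gives all three upper bounds.

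*Step 2: lower bounds.* By Stirling's formula, there is an absolute constant $c_0>0$ such that

$$
P(i,j)\ge c_0/h\qquad\text{whenever } k/2\le i,j\le2k\ \text{ and }\ |i-j|\le2h.
$$

All terms in the last sum of (9) are nonnegative, so we may discard any of them. Write $l=k-i$ and $l'=k-j$.

For $-1<p<1$, keep the terms with $0\le l<h$ and $-h\le l'<0$. They give $W_k\ge\frac12c_0S_{h-1}=\Omega(k^{(1+p)/2})$.

For $p\ge1$, keep the terms with $h\le l\le k/4$ and $l+h\le l'\le l+2h$. Here $l'\le3l$, so $\sigma_{l'}-\sigma_l=\Omega(h\,l^{p/2-1})$. Consequently,

$$
W_k=\Omega\Big(h^2\sum_{h\le l\le k/4}l^{p-2}\Big).
$$

This is $\Omega(k\log k)$ for $p=1$ and $\Omega(k^p)$ for $p>1$. $\square$

## Appendix B. Proof of Theorem 4(3)

By scaling, assume $\mu=1$. We truncate the spectrum of the shift block and show that its residual decreases by at most a constant factor.

*Step 1: the truncated block.* In the Fourier basis, the shift block of horizon $K$ has eigenvalues $-\mathrm i\tan(\pi r/M)$ for integers $|r|<M/2$. The vector $e$ has squared weight $1/M$ on each eigenvector.

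Replace every eigenvalue of modulus greater than $20$ by $\pm20\,\mathrm i$, keeping its sign and eigenvector. The new matrix $Q_0$ is real and skew-symmetric, with $\|Q_0\|\le20$. From now on, $G$ and $U$ refer to this matrix.

An altered index satisfies $M/2-|r|<M/(20\pi)$. For any $t>0$, at most $2t$ of the numbers $\frac12,\frac32,\dots$ lie below $t$. Hence the fraction $\eta$ of altered eigenvalues is at most $1/(5\pi)$.

Before truncation, $\langle e,G^lUe\rangle=0$ and $\|G^le\|^2=a_l$ for $l\le K$. On an altered eigenvector, the eigenvalue of $G^lU$ has modulus at most $20^{-l}$, both before and after truncation. Truncation can only increase the moduli of the eigenvalues of $G$. Therefore

$$
|\langle e,G^lUe\rangle|\le2\eta\,20^{-l},\qquad \|G^le\|^2\ge a_l\qquad(0\le l\le K).\tag{16}
$$

Since $G$ is normal, $\|G^le\|^2$ is a moment sequence and is thus log-convex in $l$. Its successive ratios are at least $\|Ge\|^2\ge1/2$. It follows that

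$$
\|G^{l-j}e\|\le2^{j/2}\|G^le\|\qquad(0\le j\le l).\tag{17}
$$

*Step 2: the residual.* Put $\delta_j=\chi_j-\chi_{j-1}$ in (8), so that $\delta_0=1$. The function $t\mapsto(\sqrt{t^2+4}-t)/2$ is $1$-Lipschitz. Hence, for $l<K$,

$$
|\delta_{l+1}|\le|\langle e,d_l\rangle|\le2\eta\sum_{j=0}^l20^{\,j-l}|\delta_j|.
$$

Let $X=\sum_{j=1}^K2^{j/2}|\delta_j|$. Multiplying by $2^{(l+1)/2}$ and summing over $l$ gives

$$
X\le\frac{2\sqrt2\,\eta}{1-\sqrt2/20}(1+X)\le\frac15(1+X),
$$

so $X\le1/4$. The matrix $U$ is orthogonal and commutes with $G$. Thus (8), (16), and (17) yield

$$
\|d_k\|\ge(1-X)\|G^ke\|\ge\tfrac34\sqrt{a_k}\qquad(0\le k\le K).
$$

*Step 3: the LP.* Form the direct sum of the truncated block and the one-dimensional zero block, and assign the latter to $\tau$. By Section 2.2, this is the embedding of an LP with $\nu=2$, $b=0$, $c=0$, and $\|Q\|\le20$. The zero triple is optimal, so we may take $R=1$.

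Applying (2) to the truncated block gives $\|(Ax_k,\,A^Ty_k+s_k)\|\ge\frac34\sqrt{a_k}$. Applying (6) to the one-dimensional block gives $\tau_k\le\sqrt{2(k+1)}$. Therefore

$$
\frac{\max\{\|Ax_k\|,\ \|A^Ty_k+s_k\|\}}{\tau_k}\ge\frac{3\sqrt{a_k}}{8\sqrt{k+1}}\ge\frac{3}{8\sqrt2}(k+1)^{-3/4}\ge\frac14(k+1)^{-3/4}.\qquad\square
$$
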